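\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\nn}{\mathsf{N}}

\title{Fisher information is the exact exchange rate between indirect and direct samples in nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-class mixture model, the density of interest is never sampled directly. We ask how many direct observations can be produced from $n$ indirect ones with a vanishing error in total variation. We answer this for a general target density that depends smoothly on the sampled density, on an arbitrary sample space. The answer is $\rho n$, where $\rho$ is the smallest ratio of the two Fisher informations, and the constant is exact for convex models. The densities must be bounded above and below, estimable at the rate $o(n^{-1/4})$, and close to a suitable linear space of dimension at most $n^{1-\varepsilon}$. This bound on the dimension is nearly optimal, and a bound on metric entropy cannot replace it. The proof rests on a Cornish--Fisher construction that is valid in high dimension.
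\end{abstract}

\section{Introduction}

Consider the two-class mixture model
\begin{equation}\label{model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],
\end{equation}
where $n$ i.i.d.\ variables with density $g$ are observed and the object of interest is the density $f$. No observation is known to come from $f$. Our goal is to find how many observations from $f$ can be manufactured out of the data.

The question makes sense far beyond \eqref{model}, and we treat it in general. Let $\G$ be a class of densities, and let $f=\Psi(g)$ be a target density attached to each $g\in\G$. Set
\begin{equation}\label{def}
\Delta_{n,m}=\inf_K\ \sup_{g\in\G}\ \TV\big(Kg^{\otimes n},\Psi(g)^{\otimes m}\big),
\end{equation}
where $K$ ranges over Markov kernels and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. This is the deficiency of Le Cam \cite{LeCam}. If $\Delta_{n,m}\to0$, any estimator, test or confidence set designed for $m$ direct observations can be run on the output of $K$, and its risk for a bounded loss changes by $o(1)$.

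In multiple testing, \eqref{model} describes $p$-values and $f$ is their density under the alternative. Weighted kernel estimators of $f$ were proposed by Robin \textit{et al.}\ \cite{Robin} and by Nguyen and Matias \cite{NM}. Our starting point is the work of Chagny, Channarond, Hoang and Roche \cite{CCHR}. They write expectations under $f$ as weighted expectations under $g$, and obtain an adaptive pointwise estimator that has the same rate as with a direct sample. One is led to ask whether the mixture sample can stand in for a direct sample in every statistical problem at once, and at what price. Related decontamination problems arise in robust estimation \cite{LG}, in learning from noisy labels \cite{KBS}, and in particle physics, where unweighted background-subtracted events are wanted \cite{BPW}.

For regular models of fixed dimension, the price is a ratio of Fisher informations. This follows from local asymptotic normality \cite{LeCam} and the comparison of Gaussian experiments by Hansen and Torgersen \cite{HT}. For H\"older classes on an interval, a Gaussian limit is supplied by the equivalence theorems of Nussbaum \cite{Nussbaum}, Brown \textit{et al.}\ \cite{BCLZ} and Ray and Schmidt-Hieber \cite{RSH}. These theorems rely on partitions of the interval, and \cite{RSH} points out that even a multivariate extension needs other techniques. Without such geometry, the normal approximation of a sum of $n$ vectors in $\R^D$ may fail as soon as $D$ exceeds $\sqrt n$ \cite{Portnoy}. Direct conversions between experiments have been built by Axelrod \textit{et al.}\ \cite{AGHSV}, who enlarge a sample without changing its distribution, and by Lou, Bresler and Pananjady \cite{LBP}, who use signed kernels for certain location models.

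Our main result, Theorem \ref{th:main}, shows that the Fisher information ratio remains the exact price in nonparametric models, with no geometry on the sample space and up to dimension $n^{1-\varepsilon}$. It may be read as a delta method for samples. Corollary \ref{cor} computes the price in model \eqref{model} with unknown $\theta$. Theorem \ref{th:limits} shows that the principle breaks down beyond dimension $n$, and also for some classes that have the entropy of an arbitrarily smooth H\"older ball.

The method is as follows. Near a preliminary estimate, the target sample has a finite-dimensional sufficient statistic, which we smooth with Gaussian noise. Its Laplace transform has an explicit unbiased estimator. That estimator is not the Laplace transform of a probability, but the information inequality makes its formal covariance positive. We then build a true random vector that has the higher formal cumulants as well (Lemma \ref{lem:CF}). The idea of this step goes back to Cornish and Fisher \cite{CF}; see Davie \cite{Davie} for fixed dimension. We combine it with the iterated integration by parts of Nourdin and Peccati \cite{NP}, and with bounds on tensor contractions of the kind used by Mingo and Speicher \cite{MS}. Resampling given an exactly or approximately sufficient statistic appears in \cite{AGHSV} and \cite{BJ}.

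Section \ref{sec:local} constructs the kernel in a local model, and Section \ref{sec:main} states the main theorem. Section \ref{sec:mixture} provides the preliminary estimator and returns to model \eqref{model}. Section \ref{sec:limits} contains the negative results. All proofs are gathered in Section \ref{sec:proofs}.

\section{Conversion of samples in a local model}\label{sec:local}

Throughout, $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, and $\Pi(\lambda)$ is the law of a Poisson process with intensity measure $\lambda$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm of a matrix.

Let $\lambda_0$ and $\lambda_1$ be known finite measures on $\mathcal X$ and $\mathcal Y$, and let $\varphi:\mathcal X\to\R^D$ and $\psi:\mathcal Y\to\R^D$ be known functions. We observe the points $(X_i)$ of a process with law $\Pi((1+r)\lambda_0)$, where $r$ is unknown. We wish to produce a process with law
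\[
\Pi\big((1+u\cdot\psi)_+\lambda_1\big),\qquad\text{where } u=\int r\varphi\,d\lambda_0 .
\]
Fix $\varepsilon,\eta\in(0,1/2)$, $B\ge1$ and a sequence $\omega_n\to0$. All other objects may depend on $n$, subject to the following conditions.
\begin{itemize}
\item[\bf(L1)] The masses of $\lambda_0$ and $\lambda_1$ are at most $Bn$, and $|\varphi|,|\psi|\le\kappa:=n^{-\varepsilon}$.
\item[\bf(L2)] $\int\varphi\,d\lambda_0=0$, $\int\varphi\varphi^\top d\lambda_0=\Id$, and $J:=\int\psi\psi^\top d\lambda_1\preceq(1-2\eta)\Id$.
\item[\bf(L3)] $-1\le r\le B$, $|u\cdot\psi|\le B$, and $\int r^4d\lambda_0+\int(u\cdot\psi)^4d\lambda_1\le\omega_n$.
\end{itemize}
Condition {\bf(L2)} says that the target carries less Fisher information about $u$ than the data. Taking traces shows that $D\le Bn$.

\subsection{Construction of the kernel}\label{sec:construction}

Put $\gamma=1-\eta$, $\Gamma=\gamma\Id-J$ and $\sigma^2=\gamma\eta/3$, so that $\Gamma\succeq3\sigma^2\Id$. Let $(Y_j)$ be the target process, and let $W\sim\mathcal N(\Gamma u,\Gamma)$ be independent of it. We aim at the statistic
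\begin{equation}\label{eq:S}
S=\sum_j\psi(Y_j)+W .
\end{equation}
If the positive part in the intensity is ignored, then $\log\E e^{t\cdot S}=\frac32\sigma^2|t|^2+\Lambda(t)+u\cdot M(t)$, with
\[
\Lambda(t)=\int(e^{t\cdot\psi}-1)\,d\lambda_1+\tfrac12t^\top(\Gamma-3\sigma^2\Id)t,
\qquad
M(t)=\Gamma t+\int(e^{t\cdot\psi}-1)\psi\,d\lambda_1 .
\]
The unknown factor $e^{u\cdot M(t)}$ is the expectation of $\prod_i(1+\varphi(X_i)\cdot M(t))$. Let $[\,\cdot\,]_R$ denote the Taylor polynomial of degree $R:=\lceil8/\varepsilon\rceil$ at $t=0$. We are led to the data-dependent polynomial
\begin{equation}\label{eq:Phat}
\hat P=[\Lambda]_R+\sum_iQ^{X_i},\qquad Q^x=\big[\log(1+\varphi(x)\cdot M)\big]_R ,
\end{equation}
and we need a random vector whose cumulants are prescribed by $\hat P$.

A tensor $A$ of order $k\ge2$ over $\R^D$ becomes a matrix when its $k$ slots are split into two nonempty groups. Let $\|A\|_*$ be the largest operator norm of these matrices. For a polynomial $P(t)=\sum_{k=1}^R\langle P_k,t^{\otimes k}\rangle$ with symmetric coefficients, define the seminorm
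\[
\|P\|_\tau=\|P_2\|_*+\sum_{k=3}^R\tau^{-k}\|P_k\|_* ,
\]
and write $P(\nabla)h=\sum_k\langle P_k,\nabla^kh\rangle$.

\begin{lemma}\label{lem:CF}
Let $R\ge3$ and $\sigma\in(0,1]$. There are $C,\tau_0>0$, depending only on $R$ and $\sigma$, such that the following holds for all $D\ge1$ and $0<\tau\le\tau_0$. One can define random vectors $Z_P$ in $\R^D$, for $\|P\|_\tau<\sigma^R/4$, with $Z_0\sim\mathcal N(0,2\sigma^2\Id)$. For every bounded $h$ with bounded derivatives of all orders, the map $P\mapsto\E h(Z_P)$ is continuously differentiable, and its derivative in a direction $Q$ satisfies
\begin{equation}\label{eq:CF}
\big|\partial_Q\E h(Z_P)-\E[Q(\nabla)h(Z_P)]\big|\le C\sqrt D\,\tau^{R+1}\|Q\|_\tau\sup|\nabla^{R+1}h| .
\end{equation}
\end{lemma}

The left side of \eqref{eq:CF} would vanish if $Z_P$ had Laplace transform $\exp(\sigma^2|t|^2+P(t))$. In general no such vector exists, and the lemma provides a substitute.

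Take $\tau=\kappa^{1/4}$, and let $G_0$ be an independent standard Gaussian vector. The kernel has two steps.
\begin{enumerate}
\item Given the data, draw $\hat S=Z_{\hat P}+\sigma G_0$. If $\|\hat P\|_\tau\ge\sigma^R/4$, set $\hat S=0$.
\item Draw a point process from the conditional law of $(Y_j)$ given $S=\hat S$, computed under $u=0$.
\end{enumerate}

\subsection{Error of the conversion}

\begin{proposition}\label{prop:local}
Under {\bf(L1)} to {\bf(L3)}, the total variation distance between the law of the output and $\Pi((1+u\cdot\psi)_+\lambda_1)$ tends to $0$, at a speed that depends only on $\varepsilon$, $\eta$, $B$ and $(\omega_n)$.
\end{proposition}

The parameter $u$ need not be bounded, so the laws involved need not be contiguous. Neither $S$ nor $\sum_i\varphi(X_i)$ has to be approximately Gaussian.

\section{The exchange rate}\label{sec:main}

Let $\G$ be a class of densities with respect to a probability measure $\mu$ on $\mathcal X$. For $g\in\G$, let $\Psi(g)$ be a density with respect to a finite measure $\nu$ on $\mathcal Y$. Denote by $\T$ the closed linear span of $\G-\G$ in $L^2(\mu)$. In the assumptions below, $B\ge1$, $\varepsilon\in(0,1)$ and $\omega_n\to0$ are fixed.

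\begin{itemize}
\item[\bf(A1)] For $g\in\G$, both $g$ and $\Psi(g)$ take values in $[1/B,B]$.
\item[\bf(A2)] For each $g\in\G$ there is a linear map $A_g:L^2(\mu)\to L^2(\nu)$, with $\|A_gv\|_p\le B\|v\|_p$ for $p\in\{2,4,\infty\}$, such that
\[
\|\Psi(g')-\Psi(g)-A_g(g'-g)\|_2\le B\|g'-g\|_4^2\qquad\text{for all }g'\in\G .
\]
\item[\bf(A3)] For large $n$, there is a finite-dimensional space $V_n\subset\T$ on which $\|v\|_\infty^2\le n^{1-\varepsilon}\|v\|_2^2$. Moreover, for all $g,g'\in\G$, some $v\in V_n$ satisfies $\|v\|_\infty\le B$ and $\|g-g'-v\|_2\le\omega_nn^{-1/2}$.
\item[\bf(A4)] There is an estimator $\hat g$, based on $o(n)$ observations and with values in a countable subset of $\G$, such that $\sup_{g\in\G}\Prob_g(\|\hat g-g\|_4>\omega_nn^{-1/4})\to0$.
\end{itemize}

Assumption {\bf(A2)} holds for affine maps that are bounded on $L^1$ and $L^\infty$, such as the removal of a known background or the inversion of a label confusion matrix. It also holds for $\Psi(g)\propto F(\cdot,g(\cdot))$, when $F$ is bounded above and below and has two bounded derivatives in its second argument. This covers biased sampling and powers of a density. Ill-posed inverse problems are excluded. The first part of {\bf(A3)} is the usual connection between norms on a sieve \cite{BM}, and it implies $\dim V_n\le n^{1-\varepsilon}$. Section \ref{sec:pilot} gives a simple condition for {\bf(A3)} and {\bf(A4)}.

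In the direction $v$, one indirect observation has Fisher information $\int v^2/g\,d\mu$, and one direct observation has Fisher information $\int(A_gv)^2/\Psi(g)\,d\nu$. Define
\begin{equation}\label{eq:rho}
\rho(g)=\inf_{v\in\T,\ A_gv\ne0}\ \frac{\int v^2/g\,d\mu}{\int(A_gv)^2/\Psi(g)\,d\nu},
\qquad
\rho=\inf_{g\in\G}\rho(g).
\end{equation}
Assumptions {\bf(A1)} and {\bf(A2)} give $\rho\ge B^{-4}$.

\begin{theorem}\label{th:main}
Let $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] Assume {\bf(A1)} to {\bf(A4)}. If $m\le(1-\eta)\rho n$ and $m=O(n)$, then $\Delta_{n,m}\to0$. The spaces, the class $\G$ and the map $\Psi$ may depend on $n$.
\item[(ii)] Assume {\bf(A1)} and {\bf(A2)} for a fixed map $\Psi$ on a fixed convex class $\G$, with $\rho<\infty$. If $m\ge(1+\eta)\rho n$, then $\liminf\Delta_{n,m}>0$.
\end{itemize}
\end{theorem}

Part (ii) is the classical obstruction, and it only involves testing between two densities. Part (i) says that there is no other obstruction. For comparison, suppose one estimates $f$ and then draws independently from the estimate. The usual guarantee requires $m$ times the squared Hellinger error to vanish, which means $m=o(n^{2\beta/(2\beta+1)})$ for smoothness $\beta$ on an interval.

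The theorem does not decide the boundary case $m\sim\rho n$. It is also a statement about information: we do not claim that the second step of the kernel can be computed quickly.

\section{Preliminary estimation and the two-class mixture}\label{sec:mixture}

\subsection{Preliminary estimator for the sampled density}\label{sec:pilot}

\begin{proposition}\label{prop:pilot}
Let $\G$ be a fixed class satisfying {\bf(A1)}. Let $(E_D)_{D\ge1}$ be finite-dimensional spaces that contain the constants and whose centred elements belong to $\T$. Let $p_D$ be the orthogonal projection on $E_D$. Suppose that, for some $L>0$ and $\beta>1/2$, and all $v\in E_D$ and $g\in\G$,
\[
\|v\|_\infty^2\le LD\|v\|_2^2,\qquad \|p_Dg\|_\infty\le L,\qquad\|g-p_Dg\|_4\le LD^{-\beta}.
\]
Then {\bf(A3)} and {\bf(A4)} hold for suitable $B$, $\varepsilon$ and $(\omega_n)$.
\end{proposition}

Piecewise polynomials give these bounds for H\"older classes of smoothness larger than $d/2$ on $[0,1]^d$. Haar functions on a hyperbolic cross give them for mixed H\"older smoothness larger than $1/2$, whatever $d$ is. The spaces need not be localized. For instance, the proposition applies on $\{-1,1\}^{\mathbb N}$ to the densities $1+\sum_jc_jx_j$ with $|c_j|\le cj^{-\beta-1/2}$ and $c$ small, by Khintchine's inequality.

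\subsection{Exchange rate for the component density}

We return to \eqref{model}, with $\theta$ unknown. As in \cite{CCHR}, identifiability comes from the condition $f=0$ on $I_0=[1-\delta,1]$. Fix a closed interval $I_1\subset[0,1-\delta)$ of positive length, and $\ell\in(0,1)$. Let $\G$ be the set of such mixtures for which the $\beta$-H\"older norm of $g$ is at most $L$, $\theta\ge\delta$, and the local false discovery rate $\theta/g$ is at most $\ell$ on $I_1$. To avoid degenerate classes, assume that some member of $\G$ satisfies these three inequalities strictly and has $f>0$ on $[0,1-\delta)$.

The target is the law of a non-null observation that falls in $I_1$, with density
\[
f_1=\frac{g-\theta}{\pi}\quad\text{on }I_1,\qquad \pi=(1-\theta)\int_{I_1}f .
\]

\begin{corollary}\label{cor}
If $\beta>1/2$, both parts of Theorem \ref{th:main} apply, and
\begin{equation}\label{eq:rhomix}
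\frac1{\rho(g)}=\frac1\pi+\frac{\theta}{\pi^2}\sup_h\bigg\{\int_{I_1}h^2+\frac1\delta\Big(\int_{I_1}h\Big)^2\bigg\},
\end{equation}
where the supremum is over $h$ with $\int hf_1=0$ and $\int h^2f_1=1$. In particular, with $\ell_g=\max_{I_1}\theta/g$,
\begin{equation}\label{eq:rhobounds}
\frac{\pi(1-\ell_g)}{1+\ell_g|I_1|/\delta}\le\rho(g)\le\pi(1-\ell_g).
\end{equation}
\end{corollary}

An oracle who knew the labels would hold about $\pi n$ observations from $f_1$. Hiding the labels costs the factor $1-\ell_g$, and the term in $1/\delta$ is the cost of not knowing $\theta$. The upper bound in \eqref{eq:rhobounds} tends to $0$ as $I_1$ approaches a zero of $f$, which explains the restriction to $I_1$.

\begin{remark}
Suppose that $\theta$ is known, and take the null distribution as $\mu$ on an arbitrary space. Then $\Psi(g)=(g-\theta)/(1-\theta)$, and \eqref{eq:rho} gives $\rho(g)\ge(1-\theta)(1-\|\theta/g\|_\infty)$. The inequality can be strict when $\T$ is a proper subspace of the centred functions. Theorem \ref{th:main} captures this gain exactly.
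\end{remark}

\section{Limits of the result}\label{sec:limits}

\begin{theorem}\label{th:limits}
Consider model \eqref{model} with known $\theta\in(0,1)$ and target $f$.
\begin{itemize}
\item[(i)] Let $D_n/n\to\infty$. There are classes that satisfy {\bf(A1)} to {\bf(A4)}, except that $D_n$ replaces $n^{1-\varepsilon}$ in {\bf(A3)}, and for which $\Delta_{n,\lceil cn\rceil}\to1$ for every $c>0$.
\item[(ii)] Let $\beta>0$. There is a fixed class of densities $f$ with values in $[1/2,3/2]$, whose entropy in supremum norm at scale $x$ is $O(x^{-1/\beta})$, such that $\Delta_{n,m}\to1$ whenever $m/n^{2\beta/(2\beta+1)}\to\infty$.
\end{itemize}
\end{theorem}

In both examples $\rho$ stays bounded away from $0$. For $\beta>1/2$, a H\"older ball and the class in (ii) obey the same entropy bound, yet only the first yields a number of direct observations proportional to $n$. Approximation by linear spaces thus matters here in a way that it does not for estimation. The proof uses a sign-guessing problem in the spirit of Brown and Zhang \cite{BZ}, and a random list of parameters as in Wyner's soft covering argument \cite{Wyner}.

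\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that depend only on the fixed parameters, and never on $n$ or $D$. We use the standard Hellinger bound
\begin{equation}\label{eq:hell}
\TV\big(\Pi(p\lambda),\Pi(q\lambda)\big)^2\le\int(\sqrt p-\sqrt q)^2d\lambda .
\end{equation}
The next lemma is proved in Section \ref{sec:tech}, together with Lemma \ref{lem:CF}.

\begin{lemma}\label{lem:tensor}
Let $A$ and $A'$ be tensors of order at least $2$ over $\R^D$.
\begin{itemize}
\item[(a)] $\|A\|_*\le|A|\le\sqrt D\|A\|_*$, and symmetrizing slots does not increase $\|A\|_*$.
\item[(b)] Contract one or more slots of $A$ with as many slots of $A'$, leaving at least one free slot in each. The result has norm $\|\cdot\|_*$ at most $\|A\|_*\|A'\|_*$.
\item[(c)] If $\lambda$ is a finite signed measure and $a$ is an $\R^D$-valued function with $|a|\le\kappa$, then for $k\ge2$,
\[
\Big\|\int a^{\otimes k}d\lambda\Big\|_*\le\kappa^{k-2}\Big\|\int aa^\top d|\lambda|\Big\| .
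\]
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition \ref{prop:local}}

Give the points $X_i$ independent uniform times $T_i\in[0,1]$. For $s\in[0,1]$, set
\[
P^s=s[\Lambda]_R+\sum_{T_i\le s}Q^{X_i},\qquad
\hat u_s=\sum_{T_i\le s}\varphi(X_i),\qquad
\Sigma_s=\sum_{T_i\le s}\varphi(X_i)\varphi(X_i)^\top .
\]
Thus $P^0=0$ and $P^1=\hat P$. The Taylor coefficients of $M$ are $M_1=\gamma\Id$ and $M_k=\frac1{k!}\int\psi^{\otimes(k+1)}d\lambda_1$ for $k\ge2$. By Lemma \ref{lem:tensor}(c), $\|M_k\|_*\le\kappa^{k-1}$. Hence $|\varphi(x)\cdot M_k|\le\kappa^k$, and expanding the logarithm gives
\begin{equation}\label{eq:jump}
|Q^x_k|\le C\kappa^k\quad(1\le k\le R),\qquad\|Q^x\|_\tau\le C\kappa^2 .
\end{equation}
Lemma \ref{lem:tensor}(c) also gives $\|[\Lambda]_R\|_\tau\le C$.

\medskip\noindent\textit{Step 1: $\sup_s\|P^s\|_\tau\to0$ in probability.}
For any function $w$, and any $z>0$ and $q\ge1$, we have $|w|\le z+z^{1-q}|w|^q$. Therefore
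\begin{equation}\label{eq:weight}
\Big\|\int|w|\psi\psi^\top d\lambda_1\Big\|\le z+z^{1-q}\int|w|^qd\lambda_1 ,
\end{equation}
and likewise for $(\varphi,\lambda_0)$. With $w=r$ and $q=4$, this shows that $\sup_s\|\E\Sigma_s-s\Id\|\to0$.

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}: independent centred symmetric $D\times D$ matrices $N_i$, with $\|N_i\|\le b$ and $\|\sum\E N_i^2\|\le v$, satisfy
\[
\Prob\Big(\Big\|\sum N_i\Big\|\ge z\Big)\le2D\exp\Big(-\frac{z^2}{2v+2bz/3}\Big).
\]
It extends to Poisson sums by binomial approximation. For $\Sigma_s-\E\Sigma_s$, both $b$ and $v$ are at most $C\kappa^2$. So $\|\Sigma_s-s\Id\|\to0$ in probability for each $s$. Since $\Sigma_s$ is nondecreasing in $s$,
\begin{equation}\label{eq:conc1}
\sup_s\|\Sigma_s-s\Id\|\to0\quad\text{in probability.}
\end{equation}

For fixed $y$, the process $(\hat u_s-su)\cdot\psi(y)$ is a centred compound Poisson process. At $s=1$, its cumulant of order $k\ge2$ is at most $(1+B)\kappa^{2k-2}\le C\kappa^k$ in absolute value. For an even integer $q>1/\varepsilon$, Doob's inequality gives
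\[
\E\int\sup_s|(\hat u_s-su)\cdot\psi|^q\,d\lambda_1\le Cn\kappa^q\to0 .
\]
Apply \eqref{eq:weight} to this function with exponent $q$, and to $u\cdot\psi$ with exponent $4$. We obtain
\begin{equation}\label{eq:conc2}
\sup_s\Big\|\int|\hat u_s\cdot\psi|\,\psi\psi^\top d\lambda_1\Big\|\to0\quad\text{in probability.}
\end{equation}

Now $P^s$ is the Taylor polynomial of
\begin{equation}\label{eq:expand}
s\Lambda+\hat u_s\cdot M+\sum_{l=2}^R\frac{(-1)^{l-1}}{l}\Big\langle\sum_{T_i\le s}\varphi(X_i)^{\otimes l},M^{\otimes l}\Big\rangle .
\end{equation}
The Hessian of $\Lambda$ at $0$ is $J+\Gamma-3\sigma^2\Id=\gamma^2\Id$. Thus
\[
2P^s_2=\gamma^2(s\Id-\Sigma_s)+\int(\hat u_s\cdot\psi)\psi\psi^\top d\lambda_1 ,
\]
whose norm tends to $0$ uniformly in $s$, in probability.

Let $k\ge3$, and work on the event where the suprema in \eqref{eq:conc1} and \eqref{eq:conc2} are at most $1$. The first two terms of \eqref{eq:expand} contribute $\frac1{k!}\int(s+\hat u_s\cdot\psi)\psi^{\otimes k}d\lambda_1$ to $P_k^s$, and this has norm at most $\kappa^{k-2}$. The other terms contribute boundedly many symmetrized contractions of $\sum\varphi(X_i)^{\otimes l}$ with $M_{k_1},\dots,M_{k_l}$, where $k_1+\dots+k_l=k$. By Lemma \ref{lem:tensor}, each of these has norm at most $2\kappa^{l-2}\prod_j\kappa^{k_j-1}=2\kappa^{k-2}$. Hence $\tau^{-k}\|P^s_k\|_*\le C\tau^{3k-8}\le C\tau$, which completes the step.

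\medskip\noindent\textit{Step 2: the effect of one observation.}
Let $h$ be as in Lemma \ref{lem:CF}, with $|\nabla^kh|\le C$ for $0\le k\le2R+1$, and let $\|P\|_\tau\le\sigma^R/8$. We claim that, for large $n$,
\begin{equation}\label{eq:onestep}
\Big|\E h(Z_{P+Q^x})-\E h(Z_P)-\E\big[[\varphi(x)\cdot M]_R(\nabla)h(Z_P)\big]\Big|\le C\sqrt D\,\tau^{R+1}.
\end{equation}
Write $Q=Q^x$. For $z\in[0,1]$, put $e_z=[e^{(1-z)Q}]_R$ and $\phi(z)=\E[e_z(\nabla)h(Z_{P+zQ})]$. By \eqref{eq:jump}, $Z_{P+zQ}$ is well defined, and the coefficient of degree $k$ of $e_z$ has Euclidean norm at most $C\kappa^k$. We have $\partial_ze_z=-[Qe_z]_R$. Lemma \ref{lem:CF}, applied to $e_z(\nabla)h$, therefore gives
\[
\phi'(z)=\E\big[(Qe_z-[Qe_z]_R)(\nabla)h(Z_{P+zQ})\big]+O(\sqrt D\,\tau^{R+1}).
\]
The polynomial $Qe_z-[Qe_z]_R$ only has terms of degrees $R+1$ to $2R$, so the expectation is $O(\kappa^{R+1})$. Since $e_1=1$ and $e_0=1+[\varphi(x)\cdot M]_R$, integration over $z$ proves \eqref{eq:onestep}.

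\medskip\noindent\textit{Step 3: $\hat S$ is close in law to $S$.}
Let $(L_s)$ be the L\'evy process with generator
\[
\mathcal Ah=\int\{h(\cdot+\psi)-h\}(1+u\cdot\psi)_+d\lambda_1+\Gamma u\cdot\nabla h+\tfrac12\langle\Gamma-3\sigma^2\Id,\nabla^2h\rangle .
\]
Then $S$ has the law of $L_1$ plus an independent $\mathcal N(0,3\sigma^2\Id)$ vector. Fix a measurable $h:\R^D\to[0,1]$, and define
\[
h_s(z)=\E h(z+L_{1-s}+\sigma G_0),\qquad\Phi(s,P)=\E h_s(Z_P).
\]
We have $\partial_sh_s=-\mathcal Ah_s$ and $\Phi(0,0)=\E h(S)$. Bessel's inequality for Hermite polynomials gives $|\nabla^kh_s|\le\sqrt{k!}\,\sigma^{-k}$, whatever $D$ is. By Taylor's formula and the bound $(1+z)_-\le z^4$,
\begin{equation}\label{eq:gen}
\big|\mathcal Ah_s-[\Lambda+u\cdot M]_R(\nabla)h_s\big|\le Cn\kappa^{R+1}+\omega_n .
\end{equation}
The generator of the process $(s,P^s)$, applied to $\Phi$, is
\[
-\E[\mathcal Ah_s(Z_P)]+\partial_{[\Lambda]_R}\E h_s(Z_P)+\int\{\Phi(s,P+Q^x)-\Phi(s,P)\}(1+r(x))\,d\lambda_0(x).
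\]
Use \eqref{eq:gen} for the first term, \eqref{eq:CF} for the second, and \eqref{eq:onestep} for the third. The main terms cancel, because $\int\varphi(1+r)d\lambda_0=u$. So for $\|P\|_\tau\le\sigma^R/8$, the expression is bounded in absolute value by
\[
Cn\sqrt D\,\tau^{R+1}+\omega_n\le Cn^{-1/2}+\omega_n ,
\]
by the choice of $R$.

Let $\varsigma$ be the first time at which $\|P^s\|_\tau\ge\sigma^R/8$. By \eqref{eq:jump}, the process stopped at $\varsigma$ remains in the domain of Lemma \ref{lem:CF}. On $\{\varsigma>1\}$, the conditional expectation of $h(\hat S)$ given the data is $\Phi(1,\hat P)$. Dynkin's formula at time $\varsigma\wedge1$ yields
\[
|\E h(\hat S)-\E h(S)|\le Cn^{-1/2}+\omega_n+\Prob(\varsigma\le1).
\]
The right side does not depend on $h$, and it tends to $0$ by Step 1.

\medskip\noindent\textit{Step 4: resampling.}
For $|z|\le B$ we have $|\sqrt{(1+z)_+}-e^{z/2}|\le Cz^2$. By \eqref{eq:hell}, replacing the target intensity by $e^{u\cdot\psi}\lambda_1$ changes the law of $((Y_j),W)$ by at most $C\sqrt{\omega_n}$. After this replacement, the likelihood ratio of $((Y_j),W)$ with respect to $u=0$ is a constant times $e^{u\cdot S}$. The conditional law of $(Y_j)$ given $S$ is then the same as under $u=0$, so the second step of the kernel maps the law of $S$ exactly to that of $(Y_j)$. Markov kernels contract $\TV$, and Step 3 concludes the proof. \qed

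\subsection{Proof of Theorem \ref{th:main}}

\textit{(i)} The quantity $\Delta_{n,m}$ is nondecreasing in $m$, and $\rho\ge B^{-4}$. We may therefore assume that $m$ is of order $n$. Condition on the observations used by $\hat g$. By {\bf(A4)}, it is enough to consider values $\hat g=g_0$ with $\|g-g_0\|_4\le\omega_nn^{-1/4}$. All bounds below are uniform over such pairs $(g,g_0)$. Write $f=\Psi(g)$, $f_0=\Psi(g_0)$ and $A=A_{g_0}$.

Put $n'=(1-\eta/4)n$ and $m'=(1+\eta/4)m$, so that $m'\le(1-\eta/2)\rho n'$. Keeping a Poisson number of the unused observations produces $\Pi(n'g\mu)$, up to an error $o(1)$.

Choose a basis $(v_k)$ of $V_n$ with $n'\int v_kv_l/g_0\,d\mu=\mathbf 1_{k=l}$, and set
\[
\lambda_0=n'g_0\mu,\qquad\lambda_1=m'f_0\nu,\qquad\varphi=(v_k/g_0)_k,\qquad\psi=(Av_k/f_0)_k,\qquad r=g/g_0-1 .
\]
The $v_k$ are centred. By the definition of $\rho$, we have $J\preceq\frac{m'}{\rho n'}\Id$, so {\bf(L2)} holds with $\eta/4$ in place of $\eta$. For a unit vector $c$, the function $v=\sum c_kv_k$ satisfies $\|v\|_2^2\le B/n'$. Hence $\|v\|_\infty$ and $\|Av\|_\infty$ are at most $Cn^{-\varepsilon/2}$. After a change on a null set, {\bf(L1)} holds for large $n$, with $\varepsilon/3$ in place of $\varepsilon$ and a larger $B$.

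We check {\bf(L3)}. The function $\bar v=\sum u_kv_k$ is the projection of $g-g_0$ on $V_n$ in $L^2(\mu/g_0)$, and $u\cdot\psi=A\bar v/f_0$. Let $v$ be the approximation of $g-g_0$ given by {\bf(A3)}, and put $e=g-g_0-\bar v$. Both $\|e\|_2$ and $\|\bar v-v\|_2$ are $o(n^{-1/2})$. Hence $\|\bar v-v\|_\infty=o(1)$, so $\bar v$ and $e$ are bounded. It follows that $\|e\|_4^4\le C\|e\|_2^2=o(1/n)$, and then that $\|\bar v\|_4^4=o(1/n)$. Together with {\bf(A1)} and {\bf(A2)}, this gives {\bf(L3)}, with a new constant and a new null sequence.

Proposition \ref{prop:local} now produces $\Pi(m'(f_0+A\bar v)_+\nu)$, up to an error $o(1)$. Moreover,
\[
\|f-(f_0+A\bar v)_+\|_2\le B\|g-g_0\|_4^2+B\|e\|_2=o(n^{-1/2}).
\]
Since $f\ge1/B$, inequality \eqref{eq:hell} shows that the output is within $o(1)$ of $\Pi(m'f\nu)$. A process with this law has at least $m$ points with probability tending to $1$. Its first $m$ points, in random order, are i.i.d.\ with density $f$.

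\medskip
\textit{(ii)} We may take $m=\lceil(1+\eta)\rho n\rceil$. By convexity, the multiples of elements of $\G-\G$ are dense in $\T$. So there are $g,g_1,g_2\in\G$ such that the ratio in \eqref{eq:rho}, at $g$ and $v=g_1-g_2$, is smaller than $(1+\eta)\rho$.

For $z\in(0,1)$, both $g_z=(1-z)g+z(g_1+g_2)/2$ and $g_z+zv/2$ belong to $\G$. Applying {\bf(A2)} to the three pairs formed by these two densities and $g$ gives $\|(A_g-A_{g_z})v\|_2\le Cz$. We may thus replace $g$ by $g_z$, with $z$ small. Then $g'=g+v/\sqrt n$ belongs to $\G$ for large $n$.

By {\bf(A1)} and {\bf(A2)}, $\sqrt n(\sqrt{\Psi(g')}-\sqrt{\Psi(g)})$ converges in $L^2$ to $A_gv/(2\sqrt{\Psi(g)})$. The Hellinger affinities of $(g^{\otimes n},g'^{\otimes n})$ and of $(\Psi(g)^{\otimes m},\Psi(g')^{\otimes m})$ therefore converge respectively to
\[
\exp\Big(-\frac18\int\frac{v^2}g\,d\mu\Big)\qquad\text{and}\qquad\exp\Big(-\frac{(1+\eta)\rho}8\int\frac{(A_gv)^2}{\Psi(g)}\,d\nu\Big).
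\]
The second limit is strictly smaller than the first. But a Markov kernel cannot decrease the affinity, and the affinity is uniformly continuous for $\TV$. So $\Delta_{n,m}$ cannot tend to $0$ along any subsequence. \qed

\subsection{Proofs of Proposition \ref{prop:pilot} and Corollary \ref{cor}}

For {\bf(A3)}, take $D=\lceil n^c\rceil$ with $1/(2\beta)<c<1$. Let $V_n$ be the centred part of $E_D$, and take $v=p_D(g-g')$.

For {\bf(A4)}, take $n_0=\lceil n/\log n\rceil$ and $D=\lceil n_0^{1/(2\beta+1)}\rceil$. The kernel $k$ of $p_D$ satisfies $|k|\le LD$ and $\int k(x,\cdot)^2d\mu\le LD$. So the estimator $\tilde g=n_0^{-1}\sum_{i\le n_0}k(\cdot,X_i)$ satisfies
\[
\E\|\tilde g-g\|_4^4\le C\big(D^{-4\beta}+D^2/n_0^2+D^3/n_0^3\big)\le Cn_0^{-4\beta/(2\beta+1)}=o(1/n).
\]
The class $\G$ is totally bounded in $L^4$. Let $\hat g$ be the point closest to $\tilde g$ in a finite $n^{-1}$-net of $\G$. Markov's inequality proves Proposition \ref{prop:pilot}.

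\medskip
We turn to the corollary. Introduce the linear forms $\theta(v)=\delta^{-1}\int_{I_0}v$ and $\pi(v)=\int_{I_1}(v-\theta(v))$, so that $\theta=\theta(g)$ and $\pi=\pi(g)$. The constraints that define $\G$ are convex in $g$. Assumption {\bf(A1)} holds because $g\ge\delta$, and $g-\theta\ge\delta(1/\ell-1)$ on $I_1$. Set
\[
A_gv=\{v-\theta(v)-\pi(v)f_1\}/\pi\quad\text{on }I_1 .
\]
For $v=g'-g$ we have $\Psi(g')-\Psi(g)-A_gv=-\{\pi(v)/\pi(g')\}A_gv$, which gives {\bf(A2)}.

The nondegenerate member of $\G$ can be perturbed along any smooth centred function that is constant near $I_0$. Hence $\T$ is the space of centred functions that are constant on $I_0$. Proposition \ref{prop:pilot} applies with functions that are piecewise polynomial on a regular partition of $[0,1-\delta)$ and constant on $I_0$.

Since $A_gv$ is centred, $\int(A_gv)^2/f_1=\sup_h(\int hA_gv)^2$, with $h$ as in the statement. Moreover $\int hA_gv=\int wv$, where
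\[
w=\frac1\pi\Big(h\mathbf 1_{I_1}-\frac{\mathbf 1_{I_0}}\delta\int_{I_1}h\Big).
\]
The function $wg$ belongs to $\T$. By the Cauchy--Schwarz inequality, the supremum over $v\in\T$ of $(\int wv)^2/\int(v^2/g)$ is thus $\int w^2g$. Substituting $g=\theta+\pi f_1$ on $I_1$ and $g=\theta$ on $I_0$ gives \eqref{eq:rhomix}.

Finally, $\max_{I_1}\theta/f_1=\pi\ell_g/(1-\ell_g)$. This is also the supremum of $\theta\int h^2$, as one sees by concentrating $h$ near a maximizer. The bound $0\le(\int h)^2\le|I_1|\int h^2$ then gives \eqref{eq:rhobounds}. \qed

\subsection{Proof of Theorem \ref{th:limits}}

Cut $[0,1]$ into $D$ equal cells. Let $j(x)$ be the cell of $x$, and let $\chi(x)$ equal $1$ on the left half of each cell and $-1$ on the right half. For $a\le1/2$ and $\xi\in\{-1,1\}^D$, set
\[
f_\xi(x)=1+a\,\xi_{j(x)}\chi(x),\qquad g_\xi(x)=1+a'\xi_{j(x)}\chi(x),\qquad a'=(1-\theta)a .
\]
Assume that
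\begin{equation}\label{eq:regime}
m\le n,\qquad ma^2\to\infty,\qquad n^2/D=o(m).
\end{equation}
For $y\in[0,1]^m$, keep the first point in each occupied cell, and let $U(\xi,y)$ be the sum of $\xi_{j(y_i)}\chi(y_i)$ over the points kept. Under $f_\xi^{\otimes m}$, the number of points kept is $m(1-o_{\Prob}(1))$. Given the cells, the summands are independent signs with mean $a$. So the event $\mathcal E=\{U>(1-\theta/2)ma\}$ has probability tending to $1$.

\medskip\noindent\textit{The full cube.}
Draw $\xi$ uniformly, then $X\sim g_\xi^{\otimes n}$, and then $Y$ from any kernel applied to $X$. Let $N_j$ be the number of points of $X$ in cell $j$. Given $(X,Y)$, the $\xi_j$ are independent, and their means are at most $\tanh(N_j\operatorname{artanh}a')\le N_ja'$ in absolute value. So $c(X,Y)=\E[U\mid X,Y]$ satisfies
\begin{equation}\label{eq:post}
c(X,Y)\le a'\Big(m+\sum_j(N_j-1)_+\Big),\qquad\E\big[(U-c(X,Y))^2\big]\le m .
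\end{equation}
For every $\xi$, the sum in \eqref{eq:post} has expectation at most $n^2/D=o(m)$. By Chebyshev's inequality, $\Prob(\mathcal E)\to0$, uniformly over kernels. Hence $\Delta_{n,m}\to1$.

For (i), we may assume $c<1$. Take $D=\lfloor D_n\rfloor$ and $a=n^{-1/3}$. The span of the restrictions of $\chi$ to the cells serves as $V_n$, and any fixed $g_\xi$ serves as $\hat g$.

\medskip\noindent\textit{A short list.}
Draw $\xi^1,\dots,\xi^N$ independently and uniformly. For each of the at most $3D^2$ multilinear monomials $q(\xi)$ of degree at most $2$, put
\[
e_q(x)=\frac1N\sum_{k=1}^Nq(\xi^k)g_{\xi^k}^{\otimes n}(x)-\E\big[q(\xi)g_\xi^{\otimes n}(x)\big].
\]
Since $\int(g_\xi^{\otimes n})^2\le e^{na^2}$, we have $\E\int|e_q|\le(e^{na^2}/N)^{1/2}$. Fix a list for which $\sum_q\int|e_q|\le3D^2(e^{na^2}/N)^{1/2}$. It does not depend on $m$ or on the kernel.

Replace the uniform prior on the cube by the uniform prior on this list, and keep the same function $c$. The quantity $(U-c)^2$ is a polynomial of degree $2$ in $\xi$, with coefficients at most $2m^2$ in absolute value. So the second moment in \eqref{eq:post} changes by at most
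\begin{equation}\label{eq:list}
6n^2D^2(e^{na^2}/N)^{1/2}.
\end{equation}
If this tends to $0$, we again have $\Delta_{n,m}\to1$.

For (ii), choose such a list for each $l\ge1$, with parameters
\[
a_l=2^{-l},\qquad n_l=\lfloor a_l^{-2-1/\beta}\rfloor,\qquad D_l=n_l^3,\qquad N_l=\lceil\exp(2a_l^{-1/\beta})\rceil .
\]
Then \eqref{eq:list} tends to $0$ as $l\to\infty$. Let the class be the union of the corresponding densities. It is covered at scale $x$ by $1+\sum_{a_l>x}N_l$ balls, which gives the entropy bound. Given $n$, let $l$ be the least index with $n_l\ge n$. Then $a_l^{-2}$ is of order $n^{2\beta/(2\beta+1)}$, and \eqref{eq:regime} holds for the pair $(n_l,m\wedge n_l)$. Hence $\Delta_{n,m}\ge\Delta_{n_l,m\wedge n_l}\to1$. \qed

\subsection{Proofs of the technical lemmas}\label{sec:tech}

\subsubsection{Proof of Lemma \ref{lem:tensor}}

(a) Separating one slot from the others gives a matrix of rank at most $D$. The norm $\|\cdot\|_*$ is invariant under permutations of the slots.

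(b) Split the free slots into a nonempty set of inputs and a nonempty set of outputs. Up to exchanging $A$ and $A'$, we may assume that $A$ has an input and $A'$ has an output. View $A$ as a map from its inputs to its outputs and the contracted slots. View $A'$ as a map from the contracted slots and its inputs to its outputs. Both splittings are nontrivial. The contraction is the composition of these two maps, each tensored with an identity.

(c) Let $U$ be a tensor of order $j\ge1$ with $|U|=1$, and write $Ua$ for the contraction of one of its slots with $a$. Then
\[
\int\langle U,a^{\otimes j}\rangle^2d|\lambda|\le\kappa^{2j-2}\int|Ua|^2d|\lambda|\le\kappa^{2j-2}\Big\|\int aa^\top d|\lambda|\Big\| .
\]
Apply this to both groups of slots, and use the Cauchy--Schwarz inequality. \qed

\subsubsection{Proof of Lemma \ref{lem:CF}}

Let $G$ be a standard Gaussian vector in $\R^D$, and assume $\tau\le1$. All polynomials below have degree bounded in terms of $R$.

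\medskip\noindent\textit{Step 1: a norm on Gaussian polynomials.}
Define the symmetric Hermite tensors $H_j$ by $e^{t\cdot G-|t|^2/2}=\sum_j\langle H_j,t^{\otimes j}\rangle/j!$. Let $U$ be a polynomial in $G$ whose values are tensors of order $k\ge1$, with $\E U=0$ if $k=1$. It can be written uniquely as $U=\sum_jU_j[H_j]$. Here $U_j$ has order $k+j$ and is symmetric in its last $j$ slots, which are contracted with $H_j$. Set
\[
\nn(U)=\sum_j\tau^{-(k+j)}\|U_j\|_* .
\]
Since $\E|U|^2=\sum_jj!\,|U_j|^2$, Lemma \ref{lem:tensor}(a) gives
\begin{equation}\label{eq:L1}
\E|U|\le C\sqrt D\,\tau^k\,\nn(U).
\end{equation}
Let $\mathcal DU=\sum_{j\ge1}U_j[H_{j-1}]$. This polynomial has one more free slot, and $\nn(\mathcal DU)\le\nn(U)$. Let $\Theta$ be a smooth function of $G$, with values in tensors of order $k$ and with derivatives of polynomial growth. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
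\E\langle U,\Theta\rangle=\langle\E U,\E\Theta\rangle+\E\langle\mathcal DU,\nabla\Theta\rangle .
\end{equation}

Let $\mathbb B$ be the space of families $F=(F_2,\dots,F_R)$, where $F_k$ is a symmetric tensor of order $k$. We identify $F$ with the centred vector field $\sum_kF_k[H_{k-1}]$, so that $\nn(F)=\sum_k\tau^{-k}\|F_k\|_*$. Define $F\diamond U$ by applying the Jacobian matrix of $F$ to the new slot of $\mathcal DU$:
\[
(F\diamond U)_{\bullet,l}=\sum_{l'}\partial_{l'}F^{(l)}\,(\mathcal DU)_{\bullet,l'},
\]
where $F^{(l)}$ is the $l$th coordinate of $F$. We claim that
\begin{equation}\label{eq:product}
\nn(F\diamond U)\le C\tau^2\,\nn(F)\,\nn(U).
\end{equation}
Recall the product formula
\[
A[H_i]\,A'[H_j]=\sum_cc!\binom ic\binom jc(A\otimes_cA')[H_{i+j-2c}],
\]
where $\otimes_c$ contracts $c$ pairs of slots. It shows that each Hermite coefficient of $F\diamond U$ is a bounded linear combination of partly symmetrized contractions of a coefficient of $F$ with a coefficient of $U$. At least one pair of slots is contracted, namely the pair indexed by $l'$. Each tensor keeps a free slot: the slot $l$ for $F$, and the first slot for $U$. So Lemma \ref{lem:tensor}(b) applies. Each contracted pair lowers the total order by $2$, which gains a factor $\tau^2$ in $\nn$. This proves \eqref{eq:product}.

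\medskip\noindent\textit{Step 2: an expansion.}
Let $F,\dot F\in\mathbb B$ with $\nn(F)\le1$, and put $Z=G+F(G)$. Define
\[
U^{(1)}=\dot F,\qquad U^{(k+1)}=\mathcal DU^{(k)}+F\diamond U^{(k)} .
\]
Apply \eqref{eq:ibp} with $\Theta=\nabla^kh(Z)$, for $k=1,\dots,R$ in turn. By the chain rule,
\begin{equation}\label{eq:expansion}
\partial_{\dot F}\E h(Z)=\E[\dot F\cdot\nabla h(Z)]=\sum_{k=2}^R\big\langle\E U^{(k)},\E\nabla^kh(Z)\big\rangle+\E\big\langle U^{(R+1)},\nabla^{R+1}h(Z)\big\rangle .
\end{equation}
By \eqref{eq:product} and induction, for $k\le R+1$,
\begin{equation}\label{eq:Uk}
\nn\big(U^{(k)}-\mathcal D^{k-1}\dot F\big)\le C\tau^2\,\nn(\dot F).
\end{equation}
In view of \eqref{eq:L1}, the last term of \eqref{eq:expansion} is bounded in absolute value by
\begin{equation}\label{eq:remainder}
C\sqrt D\,\tau^{R+1}\,\nn(\dot F)\sup|\nabla^{R+1}h| .
\end{equation}

\medskip\noindent\textit{Step 3: prescribing the cumulants.}
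Let $\mathcal C(F)\in\mathbb B$ collect the coefficients of degrees $2$ to $R$ of the formal power series $\log\E e^{t\cdot Z}-|t|^2/2$. The map $\mathcal C$ is polynomial, and $\mathcal C(0)=0$. For $h(z)=(t\cdot z)^j$ with $j\le R$, the last term of \eqref{eq:expansion} vanishes. Hence, modulo terms of degree larger than $R$,
\[
\partial_{\dot F}\E e^{t\cdot Z}=\Big(\sum_{k=2}^R\langle\E U^{(k)},t^{\otimes k}\rangle\Big)\E e^{t\cdot Z}.
\]
So the differential of $\mathcal C$ at $F$ maps $\dot F$ to the symmetrization of $(\E U^{(k)})_{2\le k\le R}$.

We have $\E\mathcal D^{k-1}\dot F=\dot F_k$. By \eqref{eq:Uk}, the differential is therefore within $C\tau^2$ of the identity on the unit ball of $(\mathbb B,\nn)$. Choose $\tau_0$ with $C\tau_0^2\le1/2$. By the contraction principle and the inverse function theorem, $\mathcal C$ has a continuously differentiable inverse on the open ball of radius $1/2$. This inverse takes values in the unit ball, and its differential has norm at most $2$.

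\medskip\noindent\textit{Step 4: conclusion.}
Let $G'$ be an independent copy of $G$. For $\|P\|_\tau<\sigma^R/4$, define
\[
F_P=\mathcal C^{-1}\big(0,\sigma^{-3}P_3,\dots,\sigma^{-R}P_R\big),\qquad
Z_P=P_1+(\sigma^2\Id+2P_2)^{1/2}G'+\sigma\big(G+F_P(G)\big).
\]
These are well defined, and $Z_0\sim\mathcal N(0,2\sigma^2\Id)$. The derivatives of $\E h(Z_P)$ in the directions $Q_1$ and $Q_2$ are exactly $\E[Q_1\cdot\nabla h(Z_P)]$ and $\E\langle Q_2,\nabla^2h(Z_P)\rangle$.

For the remaining part of $Q$, let $\dot F=\partial_QF_P$, so that $\nn(\dot F)\le2\sigma^{-R}\|Q\|_\tau$. By Step 3, the symmetrization of $\E U^{(k)}$ is $0$ for $k=2$ and $\sigma^{-k}Q_k$ for $k\ge3$. Conditionally on $G'$, apply \eqref{eq:expansion} and \eqref{eq:remainder} to the function $z\mapsto h(P_1+(\sigma^2\Id+2P_2)^{1/2}G'+\sigma z)$. This gives \eqref{eq:CF}. \qed

\end{document}
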